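# A short proof of asymptotic normality for the detailed decomposition of ML performance gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

A machine learning (ML) model may lose accuracy in a new domain because the outcome distribution has changed. Feng et al. (2024) score how much of this change a subset of variables explains, and their main theorem says that a debiased estimator of the score is asymptotically normal. The estimator is a ratio, and their proof analyzes its numerator and denominator by two separate arguments. We show that these are one estimator applied to two reference samples. A union bound, one completed square and a count of correlated pairs then prove the theorem, for the same estimator and rates. The only limit theorems used are the ordinary central limit theorem and Slutsky's lemma. The condition on bin edges is not needed, and the loss may be unbounded. We also spell out the conventions that the original statement leaves implicit, with examples showing that it fails without them.

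## 1 Introduction

When a prediction model is moved from a source population to a target population, its performance often changes, and its developers want to know which variables are responsible. Feng et al. (2024) split the change into covariate shifts and an outcome shift, and then assign a value to each subset $s$ of variables. For the outcome shift, this value measures how well the change in expected loss is reproduced by revising the source risk with the variables in $s$.

For example, a hospital may suspect that its readmission model has deteriorated because a few diagnoses now carry a different risk. A high value for those diagnoses supports the suspicion, provided that it comes with a confidence interval. The intervals rest on Theorem 4.3 of Feng et al., which gives asymptotic normality of the estimated value. This is their main theoretical result; the other theorem in their main text reviews standard inference for the aggregate terms.

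The existing proof has two branches. The numerator of the estimator is a V-statistic whose kernel contains fitted models and an estimated binning of the source risk. It is symmetrized and replaced by its Hájek projection, using an extension of a textbook theorem to fitted kernels. Its bias is then expanded term by term. The denominator receives a second decomposition and a second bias expansion.

This work replaces both branches by one argument. The V-statistic averages over "phantom" observations, each assembled from two target observations. If the risk bin is stored as a separate coordinate and kept with the label, then *the phantom observations behave like a source sample*. They can be reweighted to the target covariates, and their expected loss is exactly the one prescribed by the partial shift. The numerator and denominator therefore have the same bias formula, which takes three lines to derive. The complete proof is in Appendix B.

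## 2 Prior work

**Decomposing performance gaps.** The estimand, the binning, the phantom construction, the estimator and its influence function are all due to Feng et al. (2024). A conference version appeared as Singh et al. (2024), and Singh et al. (2025) reuse the binning for hypothesis tests. Our numbering and comparisons refer to the February 2024 arXiv text. We have not examined the appendices of the two later papers, and we know of no other proof of the theorem.

**Debiased U-statistics.** Escanciano and Terschuur (2022) and Chen and Lei (2024) develop general inference for one-sample and two-sample U-statistics with fitted nuisance parameters. To use these theories here, one would still have to bound the bias, account for the estimated bins and control the diagonal of the V-statistic. We use neither theory.

**Estimating quadratic functionals.** Debiased estimators of a squared norm go back at least to Bickel and Ritov (1988). Levy et al. (2018) and Hines et al. (2022) compute remainders of the kind that appears below, a square plus a weighted product, for measures of treatment effect heterogeneity. Density ratios between observed and recombined data also underlie permutation weighting (Arbour et al., 2021).

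**Elementary tools.** Lemma B.1 is the covariance count of Hoeffding (1948), and we include its proof. Conditioning on the training data is standard (Chernozhukov et al., 2018; Kennedy, 2022). So is replacing estimated discrete labels by the true ones when all are correct with high probability (e.g. Bonhomme and Manresa, 2015).

In summary, the tools are classical, and the contribution is the reduction that makes them sufficient. Table 1 in the Appendix compares the two proofs.

## 3 A common framework for the numerator and denominator

Let $X=(W,Z)$ be the features, $Y\in\{0,1\}$ the outcome and $\ell(X,Y)$ the real-valued loss of a fixed prediction model. Write $\mathbb P_0$ and $\mathbb P_1$ for expectation in the source and target domains. The source risk is $q(x)=p_0(Y=1\mid x)$. For a fixed positive integer $B$, its binned version is $q_{\rm bin}=B^{-1}\lfloor Bq+\frac12\rfloor$.

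Fix a subset $s$ and write $X=(A,C)$, where $A=(W,Z_s)$ and $C=Z_{-s}$. A *record* is a triple $O=(X,R,Y)$. In an observed record, $R=q_{\rm bin}(X)$.

### 3.1 Value of a partial outcome shift

For $x=(a,c)$ and $d\in\{0,1\}$, the outcome models are

$$
\mu_d(x)=\sum_y \ell(x,y)\,p_d(y\mid x),\qquad
\mu_s(x,r)=\sum_y \ell(x,y)\,p_1(y\mid A=a,R=r).
$$

On observed records these are the models $\mu_{\cdot\cdot d}$ and $\mu_{\cdot\cdot s}$ of Feng et al. For $t\in\{0,s\}$, put

$$
\xi_t=\mu_1-\mu_t,\qquad \theta_t=\mathbb P_1\xi_t^2 .
$$

The estimand is the binned value $v=v_{\mathtt Y,\rm bin}(s)=1-\theta_s/\theta_0$.

### 3.2 Reference samples

To each $t\in\{0,s\}$ we attach a law $\mathbb M_t$ on records and a density ratio $\pi_t$.

**Source records.** Let $\mathbb M_0=\mathbb P_0$ and $\pi_0(x)=p_1(x)/p_0(x)$. Feng et al. call this ratio $\pi_{110}$.

**Phantom records.** From independent target records $O_1,O_2,\dots$, form

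$$
O_{ij}=\big((A_i,C_j),\,R_i,\,Y_i\big).
$$

The bin $R_i$ stays with the label $Y_i$ and is not recomputed from $(A_i,C_j)$. Let $\mathbb M_s$ be the law of $O_{12}$, and let $\pi_s(x,r)=p_1(c\mid a,r)/p_1(c)$. Feng et al. call this ratio $\pi$.

In both cases, for every nonnegative or $\mathbb P_1$-integrable $g$,

$$
\mathbb M_t\big[\pi_t\,g(X,R)\big]=\mathbb P_1\,g(X,R),
\qquad
\mathbb M_t[\ell\mid X,R]=\mu_t. \tag{1}
$$

For $t=0$ these are the definitions of $\pi_0$ and $\mu_0$. For $t=s$, the law of a phantom record factors as $p_1(a,r)\,p_1(c)\,p_1(y\mid a,r)$. Multiplying the first two factors by $\pi_s$ gives $p_1(a,c,r)$, which is the first identity. The last factor gives the second.

## 4 Estimation and Inference

The nuisance estimators are fitted on training data. Independently of those data, we have two independent IID evaluation samples: $n$ target records and $n_0$ source records, with $n/n_0\to\lambda<\infty$. Their empirical averages are $\mathbb P_{1,n}$ and $\mathbb P_{0,n}$. The empirical reference laws are

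$$
\mathbb M_{0,n}=\mathbb P_{0,n},\qquad
\mathbb M_{s,n}\,g=\frac1{n^2}\sum_{i,j=1}^n g(O_{ij}).
$$

**Estimation.** Fit $\hat\mu_0,\hat\mu_1,\hat\mu_s,\hat\pi_0,\hat\pi_s$, and a binned risk $\hat q_{\rm bin}$ with values in $\{0,1/B,\dots,1\}$. The model $\hat\mu_s$ may use the coordinate $r$ or ignore it. With $\hat\xi_t=\hat\mu_1-\hat\mu_t$, define

$$
\hat h_t=\hat\xi_t^2+2\hat\xi_t(\ell-\hat\mu_1),\qquad
\hat k_t=\hat\pi_t\,\hat\xi_t\,(\ell-\hat\mu_t),
$$

and let $h_t,k_t$ be the same expressions without hats. The numerator and denominator estimators of Feng et al. are the cases $t=s$ and $t=0$ of

$$
\hat\theta_t=\mathbb P_{1,n}\hat h_t-2\,\mathbb M_{t,n}\hat k_t, \tag{2}
$$

computed with $\hat q_{\rm bin}(X_i)$ in place of the unknown $R_i$. Set $\hat v=1-\hat\theta_s/\hat\theta_0$. (Their estimator and proof are written for the ratio itself. Subtracting it from one, as their definition of the value requires, only changes the sign of the error.)

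**Inference.** Feng et al. require consistent nuisance estimators and products of errors of order $o_p(n^{-1/2})$. We state these requirements in two forms. The first suits the 0-1 loss, and the second allows any loss. Write

$$
\beta_t=\mathbb M_t\big[\hat\xi_t\,(\hat\mu_t-\mu_t)(\hat\pi_t-\pi_t)\big].
$$

**Condition 4.1.** *For each $t\in\{0,s\}$, at least one of the following holds.*

*(i) The functions $\ell,\hat\mu_1,\hat\mu_t$ are bounded by a fixed constant, and*

$$
\mathbb M_t(\hat\pi_t-\pi_t)^2=o_p(1),\qquad
\mathbb M_t\big|(\hat\mu_t-\mu_t)(\hat\pi_t-\pi_t)\big|=o_p(n^{-1/2}).
$$

*(ii) The moments $\mathbb P_1h_t^2$ and $\mathbb M_tk_t^2$ are finite, and*

$$
\mathbb P_1(\hat h_t-h_t)^2+\mathbb M_t(\hat k_t-k_t)^2=o_p(1),\qquad
\beta_t=o_p(n^{-1/2}).
$$

**Theorem 4.2** (Theorem 4.3 of Feng et al.). *Suppose that $\pi_0$ and $\pi_s$ are bounded, $\theta_0>0$, Condition 4.1 holds, and*

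$$
\mathbb P_1(\hat\mu_t-\mu_t)^2=o_p(n^{-1/2})\quad\text{for } t\in\{0,1,s\}, \tag{3}
$$

$$
\mathbb P_1(\hat q_{\rm bin}-q_{\rm bin})^2=o_p(n^{-1}). \tag{4}
$$

*Let $\rho=\theta_s/\theta_0$ and $\kappa(O_1)=\mathbb E[k_s(O_{12})\mid O_1]$. Then*

$$
\hat v-v=-\frac1{\theta_0}\Big\{\mathbb P_{1,n}(h_s-2\kappa-\rho h_0)+2\rho\,\mathbb P_{0,n}k_0\Big\}+o_p(n^{-1/2}), \tag{5}
$$

*and $\sqrt n(\hat v-v)\to_d N(0,\sigma^2)$, where*

$$
\sigma^2=\theta_0^{-2}\big\{\operatorname{var}_1(h_s-2\kappa-\rho h_0)+4\lambda\rho^2\operatorname{var}_0(k_0)\big\}.
$$

*If $\ell,\hat\mu_1,\hat\mu_s,\hat\pi_s$ are bounded by a fixed constant, the rate in (4) can be relaxed to $o_p(n^{-1/2})$.*

The influence function in (5) is the one given by Feng et al., and $\sigma^2=0$ is allowed. Their Condition 4.2, on the mass of the bin edges, is not assumed.

**Relation to the printed hypotheses.** Condition 4.1 makes four points explicit. The original proof relies on each, although the original statement does not display them.

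1. The product rates must control $\beta_t$, which is the term that the original proof discards. They cannot hold merely through cancellation of signs.
2. The product for $t=s$ is integrated over phantom records, with $\mu_s$ evaluated at the stored bin. The original proof uses this when it replaces $\ell$ by $\mu_{\cdot\cdot s}$ inside a double expectation.
3. Both density ratio estimators are consistent.
4. The summands obey a boundedness or mean-square condition.

If any one of these is dropped, the statement is false, as Section 5 shows. By Cauchy–Schwarz, the usual reading of a product rate as a product of $L^2(\mathbb M_t)$ norms implies the rate in (i).

The product rates enter only in the last step of the proof. Without them, the other hypotheses still give

$$
\hat\theta_t-\theta_t=2\beta_t+O_p(n^{-1/2}). \tag{6}
$$

## 5 Examples

The following examples justify the four points above and play no part in the proof. Each satisfies the printed hypotheses of Feng et al. when these are read literally.

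In both domains, let $W$ be uniform on $(0,1)$, and let $Z=(Z_1,Z_2)$ be independent of $W$ and uniform on $\{-1,1\}^2$. Take $s=\emptyset$, $B=20$ and $n_0=n$. Let $\ell=Y$, the 0-1 loss of the classifier that always predicts zero. Set

$$
q=\tfrac12+\tfrac14z_1,\qquad p_1(Y=1\mid x)=q+\tfrac18z_2 .
$$

Then $q_{\rm bin}=\mu_0=q$, $\mu_s(x,r)=r$, $\pi_0=1$ and $\pi_s=2\cdot\mathbf 1\{q(x)=r\}$. On observed records $\xi_0=\xi_s=z_2/8$. Hence $\theta_0=\theta_s=1/64$ and $\hat v-v=(\hat\theta_0-\hat\theta_s)/\hat\theta_0$. Every estimator not mentioned below equals the true function.

**Cancellation of signs.** Let $\hat\mu_0=q+n^{-1/3}$ and $\hat\pi_0=1+n^{-1/12}z_2$. The signed product of errors has mean zero, but $\beta_0=n^{-5/12}/8$. By (6), $\sqrt n|\hat v-v|\to_p\infty$.

**Errors on phantom records.** Let $\hat\mu_s(x,r)=q(x)$, which is exactly $\mu_s(x,q_{\rm bin}(x))$. Let

$$
\hat\pi_s=\pi_s+n^{-1/4}\,\mathbf 1\{q(x)\ne r,\ z_1=z_2\}.
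$$

Both models are exact on observed records, and $\hat\pi_s$ is uniformly consistent. The displayed event has $\mathbb M_s$-probability $1/4$, and on it $\hat\xi_s(\hat\mu_s-\mu_s)=(z_2/8)(z_1/2)=1/16$. Thus $\beta_s=n^{-1/4}/64$, and again $\sqrt n|\hat v-v|\to_p\infty$.

**An inconsistent source ratio.** Let $\hat\pi_0\equiv J$, where $J$ is one plus the first training label and so is uniform on $\{1,2\}$. Both products of errors vanish, and $\hat\theta_0-\hat\theta_s=2\mathbb M_{s,n}k_s-2J\,\mathbb P_{0,n}k_0$. Here $\kappa=0$, so the first term is $o_p(n^{-1/2})$ by (9) below. The limit of $\sqrt n(\hat v-v)$ is $J$ times an independent, centered, nondegenerate normal variable. This limit is not normal.

**Unbounded fitted models.** Let $\hat\mu_0=q+g$ and $\hat\pi_0=1+g$, where $g=n^{1/6}\mathbf 1\{W<n^{-7/8}\}$. The squared errors and their product all have mean $n^{-13/24}=o(n^{-1/2})$. A fraction $n^{-7/8}(1+o_p(1))$ of each sample has $g\ne0$. On those records $\hat k_0=n^{1/2}(1+o(1))$ and $\hat h_0=O(n^{1/3})$, uniformly. Therefore $\hat\theta_0-\theta_0=-2n^{-3/8}(1+o_p(1))$, and $\sqrt n|\hat v-v|\to_p\infty$.

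## 6 Discussion

Once the bin is part of the record, a partial outcome shift differs from the source domain only in the sample that represents it. The bias calculation uses nothing about that sample beyond (1). The V-statistic matters only when bounding the sampling error.

The argument also suggests how to implement the estimator. On a phantom record, the fitted model $\hat\mu_s$ should be given the bin of the observation that supplied the label. If the bin is recomputed from the phantom features, any weight that $\hat\pi_s$ places on mismatched bins can produce first-order bias, as in the second example.

## A Contents of the Appendix

- Table 1 compares the original proof with the present one.
- Section B proves Theorem 4.2.

| | Feng et al., Appendix C.3 | This work |
|---|---|---|
| Numerator and denominator | Two lemmas with separate decompositions | Two cases of (2) |
| Bias | Two term-by-term expansions | One exact identity, (7) |
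| Estimated bins | Carried through the projection and the bias | Removed first by a union bound |
| Double average | Symmetrization and a variance-ratio limit for a fitted kernel | A count of correlated pairs and a bound on the diagonal |
| Results cited besides the central limit theorem and Slutsky's lemma | Theorems 3.1, 11.2 and an extension of 12.3 in van der Vaart (1998); Lemma 1 in Kennedy (2022) | None |

*Table 1. Comparison of the two proofs.*

## B Proofs

**Notation.** Expectations and variances are conditional on the training data, so fitted functions are treated as fixed. If the conditional first absolute moment or root mean square of a variable is $o_p(a_n)$, then the variable is $o_p(a_n)$. This follows from Markov's inequality and bounded convergence. Write $\mathbb U_n$ for the average over the $n(n-1)$ ordered pairs $i\neq j$ of target records. A function of a single record is evaluated at $O_{ij}$ in this average.

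### B.1 Averages over pairs

**Lemma B.1.** *If $u(O_1,O_2)$ is square integrable, then $\operatorname{var}(\mathbb U_nu)\le 4\,\mathbb Eu^2/n$. If also $\mathbb E[u\mid O_1]=\mathbb E[u\mid O_2]=0$, then $\mathbb E(\mathbb U_nu)^2\le 2\,\mathbb Eu^2/\{n(n-1)\}$.*

*Proof.* The covariance of any two terms is at most $\mathbb Eu^2$, and terms with disjoint indices are independent. Each ordered pair meets $4n-6$ ordered pairs, itself included, which gives the first bound. In the second case, two terms that share exactly one index are independent and centered given the shared record. So the term $(i,j)$ can be correlated only with $(i,j)$ and $(j,i)$. ∎

### B.2 Value of a partial outcome shift

*Proof of Theorem 4.2.* It suffices to work under form (ii) of Condition 4.1. Indeed, put $e_t=|\hat\mu_1-\mu_1|+|\hat\mu_t-\mu_t|$. Under (i), the functions $h_t,k_t,\hat\xi_t$ are bounded, and for some constant $K$,

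$$
|\hat h_t-h_t|\le Ke_t,\qquad |\hat k_t-k_t|\le K\big(|\hat\pi_t-\pi_t|+\pi_te_t\big).
$$

By (1) and (3), $\mathbb M_t(\pi_te_t)^2\le\|\pi_t\|_\infty\mathbb P_1e_t^2=o_p(1)$. Hence (i) implies (ii).

**Step 1: the bins.** Distinct bin values differ by at least $1/B$. The expected number of target evaluation records with $\hat q_{\rm bin}(X_i)\ne R_i$ is therefore at most

$$
nB^2\,\mathbb P_1(\hat q_{\rm bin}-q_{\rm bin})^2=o_p(1).
$$

With probability tending to one there are no such records, and $\hat\theta_s$ equals (2) computed with the true $R_i$. It is enough to analyze that version, which we do from now on.

Under the relaxed rate in the last sentence of the theorem, the number of such records is $o_p(n^{1/2})$. Each affects one of the $n$ terms of $\mathbb P_{1,n}\hat h_s$ and $n$ of the $n^2$ terms of $\mathbb M_{s,n}\hat k_s$. Those terms are then bounded, so passing to the true $R_i$ changes $\hat\theta_s$ by $o_p(n^{-1/2})$, which is again enough.

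**Step 2: the bias.** The two identities in (1) give

$$
\mathbb M_t\hat k_t=\mathbb M_t\big[\hat\pi_t\hat\xi_t(\mu_t-\hat\mu_t)\big]
=\mathbb P_1\big[\hat\xi_t(\mu_t-\hat\mu_t)\big]-\beta_t .
$$

Also $\mathbb P_1\hat h_t=\mathbb P_1[\hat\xi_t^2+2\hat\xi_t(\mu_1-\hat\mu_1)]$. Subtracting and completing the square,

$$
\mathbb P_1\hat h_t-2\,\mathbb M_t\hat k_t
=\mathbb P_1\big[\hat\xi_t^2+2\hat\xi_t(\xi_t-\hat\xi_t)\big]+2\beta_t
=\theta_t-\mathbb P_1(\hat\xi_t-\xi_t)^2+2\beta_t . \tag{7}
$$

These integrals are finite with probability tending to one, by (ii), (3) and $\xi_t^2=\mathbb P_1[h_t\mid X]$. The squared error in (7) is $o_p(n^{-1/2})$ by (3).

**Step 3: the sampling error.** We have $\mathbb P_1h_t=\theta_t$ and $\mathbb M_tk_t=0$. By (ii), the IID averages $\mathbb P_{1,n}(\hat h_t-h_t)$ and $\mathbb P_{0,n}(\hat k_0-k_0)$ have variance $o_p(1/n)$. Thus

$$
\begin{aligned}
(\mathbb P_{1,n}-\mathbb P_1)\hat h_t&=\mathbb P_{1,n}h_t-\theta_t+o_p(n^{-1/2}),\\
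(\mathbb M_{0,n}-\mathbb M_0)\hat k_0&=\mathbb P_{0,n}k_0+o_p(n^{-1/2}).
\end{aligned}\tag{8}
$$

For the phantom records, we claim that

$$
(\mathbb M_{s,n}-\mathbb M_s)\hat k_s=\mathbb P_{1,n}\kappa+o_p(n^{-1/2}). \tag{9}
$$

Put $u(O_1,O_2)=k_s(O_{12})-\kappa(O_1)$. Since $O_{ii}=O_i$, the error in (9) is exactly

$$
(\mathbb U_n-\mathbb M_s)(\hat k_s-k_s)\;+\;\mathbb U_nu\;+\;\tfrac1n\big(\mathbb P_{1,n}\hat k_s-\mathbb U_n\hat k_s\big).
$$

The first term is centered and has variance $o_p(1/n)$, by Lemma B.1 and (ii).

For the second term, the label $Y_1$ has law $p_1(\cdot\mid A_1,R_1)$ given $(A_1,R_1,O_2)$. The definition of $\mu_s$ then gives $\mathbb E[k_s(O_{12})\mid O_2]=0$, and so $\mathbb P_1\kappa=0$. Both conditional means of $u$ therefore vanish. As $\mathbb Eu^2\le\mathbb M_sk_s^2$, Lemma B.1 gives $\mathbb U_nu=O_p(1/n)$.

The third term has absolute mean at most $(\mathbb P_1|\hat k_s|+\mathbb M_s|\hat k_s|)/n$. Write $w_y=p_1(y\mid A,R)$. Because $Y$ is binary, $\mathbb P_1(1/w_Y)\le2$. By Cauchy–Schwarz and (1),

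$$
(\mathbb P_1|\hat k_s|)^2
\le 2\,\mathbb P_1\big[w_Y\hat k_s^2\big]
\le 2\,\mathbb P_1\sum_y w_y\,\hat k_s(X,R,y)^2
=2\,\mathbb M_s\big[\pi_s\hat k_s^2\big].
$$

Since $\pi_s$ is bounded and $\mathbb M_s\hat k_s^2=O_p(1)$ by (ii), that absolute mean is $O_p(1/n)$. This proves (9).

**Step 4: the ratio.** Substituting (7), (8) and (9) into (2) gives

$$
\begin{aligned}
\hat\theta_s&=\mathbb P_{1,n}(h_s-2\kappa)+2\beta_s+o_p(n^{-1/2}),\\
\hat\theta_0&=\mathbb P_{1,n}h_0-2\,\mathbb P_{0,n}k_0+2\beta_0+o_p(n^{-1/2}).
\end{aligned}
$$

These expansions do not use the product rates, and they imply (6). Now use $\beta_t=o_p(n^{-1/2})$. Then $\hat\theta_0\to_p\theta_0>0$, and

$$
-\hat\theta_0(\hat v-v)=\hat\theta_s-\rho\hat\theta_0
=\mathbb P_{1,n}(h_s-2\kappa-\rho h_0)+2\rho\,\mathbb P_{0,n}k_0+o_p(n^{-1/2}).
$$

The two averages on the right are independent. Each has IID summands with finite variance and mean zero, since $\theta_s-\rho\theta_0=0$ and $\mathbb P_1\kappa=\mathbb P_0k_0=0$. The central limit theorem and Slutsky's lemma give (5) and the stated normal limit. ∎
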